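# Time-Dependent Nash Equilibria with Lags: Stable Nonexistence and Undecidability Beyond a Critical Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract** Time-dependent generalized Nash equilibrium problems with finitely many constant lags are studied in $L^2$. A subtractive algorithm attaches to the lags a critical horizon, which is finite exactly when they are incommensurable. Below this horizon, an equilibrium exists for bounded convex pointwise constraints and for costs that are nondecreasing quasiconvex functions of integrals convex in the player's own variables. At and beyond it, some two-player strongly convex linear-quadratic game on a box has no equilibrium, and neither has any small Lipschitz perturbation of that game. For two incommensurable lags and a horizon at least equal to their sum, we construct a one-parameter family of linear-quadratic games whose set of solvable parameters is not Borel and is undecidable on the rationals.

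**Keywords** Generalized Nash equilibrium problem · Evolutionary variational inequality · Time lag · Quasiconvexity · Undecidability

**Mathematics Subject Classification** 49J40 · 91A10 · 37A20 · 03E15

## 1 Introduction

In a time-dependent generalized Nash equilibrium problem (GNEP), the players choose functions of time under a shared constraint of the kind introduced by Rosen [1]. Such problems are often treated through evolutionary variational inequalities (EVIs); see [2]. Aussel, Gupta and Mehra [3] extended this approach to nonsmooth quasiconvex costs on $L^2$. Their existence result concerns norm compact sets defined by pointwise constraints. Such a set is a single point (Remark 2.1), so it remains to understand what happens when the set is only weakly compact.

The usual existence theorems in function spaces rely on compactness, weak continuity or monotonicity. For instance, the recent theory of Bongarti and Hintermüller [4] for hyperbolic equations assumes weak-to-strong continuous control operators. These properties generally fail when a cost couples the decisions made at times $t$ and $t-\tau$. We treat such costs, with constant lags $\tau=(\tau_1,\dots,\tau_k)$, and obtain three results in terms of an explicit number $T^*(\tau)$.

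- If $T<T^*(\tau)$, then every game satisfying (A1)–(A3) below has an equilibrium. The costs may be nonsmooth and quasiconvex.
- If $T\ge T^*(\tau)$, then there is a two-player strongly convex linear-quadratic game that has no equilibrium, even after small Lipschitz perturbations of its costs. Thus even generic existence fails.
- For two incommensurable lags and $T\ge\tau_1+\tau_2$, the linear-quadratic games that have an equilibrium form a non-Borel set, and recognizing those with rational coefficients is $\Sigma^1_1$-hard. Thus no algorithm decides existence, and no Borel condition on the data characterizes it.

The closest earlier work concerns Bayesian games and random dynamics. Simon [5] found a Bayesian game without measurable equilibria, and Hellman and Levy [6] related existence to smoothness of the common knowledge relation. Our use of a measurable transversal, and of an ergodic obstruction when there is none, follows their idea. Ochs and Oseledets [7] showed that Brouwer's theorem fails for random maps. The games without approximate equilibria in [8, 9] are built on noninvertible maps. Here only translations are available, and stability comes instead from the fixed-point-free group action of Floyd and Richardson [10].

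The number $T^*$ is not new. It is computed by the fully subtractive algorithm, which arises in percolation [11], in discrete geometry [12] and in extensions of the Fine–Wilf theorem [13]. Ill-founded trees were used to obtain non-Borel sets in ergodic theory in [14].

Section 2 introduces the problem and a market model. In Sect. 3, we define the critical horizon, reformulate functional equations as games, and construct the obstruction. The three results are proved in Sect. 4.

## 2 Notation and Motivating Example

### 2.1 Setting of Time-Dependent GNEP with Lags

Each player $\nu=1,\dots,p$ chooses $x^\nu\in L^2([0,T],\mathbb R^{n_\nu})$. We write $x=(x^\nu,x^{-\nu})$ and $n=\sum_\nu n_\nu$. Functions on $[0,T]$ are extended by zero. The symbol $|\cdot|$ denotes the maximum norm of a vector or the measure of a set, and $\langle\langle\cdot,\cdot\rangle\rangle$ is the inner product of $L^2$. As in [3], the shared constraint set is
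$$K=\{x\in L^2([0,T],\mathbb R^n): x(t)\in C(t)\text{ a.e.}\}.\tag{1}$$
Given positive lags $\tau_1,\dots,\tau_k$, the costs are
$$\theta_\nu(x)=\Phi_\nu(I_\nu(x)),\qquad I_\nu(x)=\int_0^T f_\nu\big(t,x(t),x(t-\tau_1),\dots,x(t-\tau_k)\big)\,dt\in\mathbb R^{m_\nu}.\tag{2}$$

**Definition 2.1** A point $\bar x\in K$ is an *equilibrium* if $\theta_\nu(\bar x)\le\theta_\nu(x^\nu,\bar x^{-\nu})$ for all $\nu$ and all $x^\nu$ with $(x^\nu,\bar x^{-\nu})\in K$.

We use the following assumptions.

- **(A1)** $C$ is measurable with nonempty compact convex values, and $t\mapsto\max_{w\in C(t)}|w|$ belongs to $L^2$.
- **(A2)** $f_\nu$ is a Carathéodory map with $|f_\nu(t,w)|\le\alpha(t)+\kappa|w|^2$, where $\alpha\in L^1$. Each component of $f_\nu$ is jointly convex in the variables of player $\nu$.
- **(A3)** $\Phi_\nu$ is continuous, quasiconvex and nondecreasing for the componentwise order on an open convex set $U_\nu$ containing $Z_\nu=\overline{\operatorname{conv}}\,I_\nu(K)$.

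They imply that $\theta_\nu$ is norm continuous on $K$ and quasiconvex in $x^\nu$.

*Remark 2.1* Let $x\neq y$ belong to $K$. The functions equal to $x$ where $\sin(2^j\pi t/T)>0$ and to $y$ elsewhere belong to $K$. They converge weakly to $(x+y)/2$, while their distance from it is constant. Hence a nonempty norm compact set of the form (1) is a singleton.

Our negative results concern a small subclass. Let $\mathcal E=\{0,\pm\tau_1,\dots,\pm\tau_k\}$.

**Definition 2.2** An *LQ game* has two players, who choose measurable $u,v:[0,T]\to[0,1]^M$, with costs
$$\theta_1=\tfrac12\|u\|^2-\langle\langle u,\mathcal Av+\beta\rangle\rangle,\qquad \theta_2=\tfrac12\|v\|^2-\langle\langle v,u\rangle\rangle .$$
Here $(\mathcal Av)(t)=\sum_{e\in\mathcal E}A_ev(t+e)$, the $A_e$ are constant matrices, and $\beta$ is a step function.

A *$\delta$-perturbation* of this game has costs $\theta_\nu+R_\nu$, where $R_\nu$ is any functional that is $\delta$-Lipschitz in the strategy of player $\nu$ for the norm $\sum_j\int_0^T|w_j(t)|\,dt$.

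A change of variable turns $\int u(t)^\top A_{\tau_i}v(t+\tau_i)\,dt$ into $\int u(t-\tau_i)^\top A_{\tau_i}v(t)\,dt$. So LQ games have the form (2) and satisfy (A1)–(A3). The $\delta$-perturbations include all sufficiently $C^1$-small changes of the integrands.

### 2.2 A Motivating Example: Hydroelectric Market with Travel Times

Suppose that producer $\nu$ releases water at rate $x^\nu(t)$, and that this water reaches a second plant after a travel time $\tau_\nu$. The output is $q^\nu(t)=x^\nu(t)+\kappa_\nu x^\nu(t-\tau_\nu)$. It is sold at the price $D_\nu(t)-\sum_\mu s_{\nu\mu}(t)q^\mu(t)$, where the coefficients are bounded and measurable and $s_{\nu\nu}\ge0$. The set $C(t)$ describes individual and shared limits on the releases.

Let the operating costs be convex, with at most quadratic growth. Minimizing total cost minus total revenue is then a problem of type (2). So is minimizing their ratio, when both are positive and bounded away from zero on $K$. In that case $I_\nu=(\text{cost},-\text{revenue})$ and $\Phi_\nu(z)=z_1/(-z_2)$, which is quasiconvex but not convex.

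## 3 Reformulation of Time-Dependent GNEP with Lags

### 3.1 Preliminary Results: The Critical Horizon

Let $b=(b_1,\dots,b_m)$ be a tuple of positive numbers. One step of the *fully subtractive algorithm* selects a smallest entry, called the *pivot*, subtracts it from all other entries, and deletes the entries that become zero. If $a_0,a_1,\dots$ are the successive pivots, we set
$$T^*(b)=\sum_{j\ge0}a_j .$$
When there are no lags, we set $T^*=\infty$.

The entries generate the same additive group at every stage. If this group is $h\mathbb Z$, then $a_j\ge h$ and $T^*(b)=\infty$. Otherwise the entries are called *incommensurable*. In that case at least two entries always remain, their sum drops by at least $a_j$ at step $j$, and $T^*(b)\le\sum_ib_i$.

An incommensurable tuple is *reduced* if no entry is ever deleted and every entry is the pivot infinitely often. All its entries then tend to zero. An incommensurable pair is reduced, since $a_j$ cannot be eventually constant. Consequently
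$$T^*(\tau_1,\tau_2)=\tau_1+\tau_2\qquad\text{if }\tau_1/\tau_2\notin\mathbb Q .$$
For $(1,\sqrt2,\sqrt3)$, the first six pivots add up to $2$. Afterwards the pivots come from two entries with sum $5\sqrt2-7$, so $T^*=5(\sqrt2-1)$.

Let $\mathcal G(b,T)$ be the multigraph on $[0,T)$ that has an edge $\{t,t+b_i\}$ for each $i$ and each $t\in[0,T-b_i)$.

**Lemma 3.1** *If $T<T^*(b)$, then the components of $\mathcal G(b,T)$ have bounded size. If, moreover, $b$ is reduced, then they are trees.*

*Proof* We use induction on the least $j$ with $T\le a_0+\dots+a_j$. If $T\le a_0$, there are no edges.

Otherwise, replace each edge $\{t,t+b_i\}$ whose index is not that of the pivot by $\{t,t+b_i-a_0\}$. Since $\{t+b_i-a_0,t+b_i\}$ is a pivot edge, every component keeps its vertices and its number of edges.

Now a vertex $t\ge T-a_0$ meets no edge other than, possibly, $\{t-a_0,t\}$. Removing these vertices leaves $\mathcal G(b',T-a_0)$, where $b'$ is the next tuple, together with loops if an entry was deleted. The original components are at most twice as large as the new ones. If no entry was deleted and the new components are trees, then counting edges shows that the original ones are trees. □

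When the components have bounded size, they have finitely many shapes. Sorting their least points by shape gives finitely many Borel sets $D_l$ and finite sets $F_l$ such that the component of $s\in D_l$ is $s+F_l$. Thus, for integrable $\psi$,
$$\int_0^T\psi(t)\,dt=\sum_l\int_{D_l}\sum_{\gamma\in F_l}\psi(s+\gamma)\,ds.\tag{3}$$

At the critical horizon the following rigidity appears.

**Lemma 3.2** *Let $b$ be reduced and $L=T^*(b)$. Let a group $G$, generated by $g_1,\dots,g_m$, act on a countable set $\Sigma$. If a measurable map $c:[0,L)\to\Sigma$ satisfies*
$$c(t+b_i)=g_i\,c(t)\quad\text{for a.e. }t\in[0,L-b_i),\quad i=1,\dots,m,\tag{4}$$
*then $G$ fixes a point of $\Sigma$.*

*Proof* Let $b^j$ be the tuple at stage $j$, let $i_j$ be the index of its pivot, and put $L_j=L-a_0-\dots-a_{j-1}$. Starting from $g_i^0=g_i$, define
$$g^{j+1}_{i_j}=g^j_{i_j},\qquad g_i^{j+1}=(g^j_{i_j})^{-1}g^j_i\quad(i\ne i_j).$$
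These elements generate $G$ at each stage. Comparing $c(t+b_i^j)$ with $c(t)$ and with $c(t+b^j_i-a_j)$ shows by induction that (4) holds for $(b^j,L_j,g^j)$.

The entry $b^{j+1}_{i_j}=a_j$ tends to zero through decrements of total size at most $L_{j+1}$. Hence $a_j\le L_{j+1}$ and $L_j\le2L_{j+1}$. The interval $[0,L_j)$ is therefore the union of $[0,L_{j+1})$ and its translate by $a_j$. By induction:

(∗) For each $j$, the interval $[0,L)$ is a finite union of intervals $s+[0,L_j)$ on which $c(s+t)=g\,c(t)$ a.e., with $g\in G$ depending on $s$.

Let $\sigma_j$ be a most frequent value of $c$ on $[0,L_j)$, and let $\varepsilon_j$ be the proportion of that interval on which $c\neq\sigma_j$. We claim that $\varepsilon_j\to0$. Given $\varepsilon>0$, take a step function that agrees with $c$ outside a set of measure $\varepsilon$, and let $q$ be its number of jumps. Choose in (∗) a subcover of multiplicity at most two. Summing over the intervals that contain no jump gives
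$$\varepsilon_j(L-2qL_j)\le2\varepsilon.$$
Since $L_j\to0$, the claim follows.

Choose $J$ such that $\varepsilon_j<1/6$ for $j\ge J$. As $L_{j+1}\ge L_j/2$, all the $\sigma_j$ with $j\ge J$ are equal to one element $\sigma$. The set of $t\in[0,L_{j+1})$ with $c(t)\ne\sigma$ or $c(t+a_j)\neq\sigma$ has measure less than $L_j/3<L_{j+1}$. So $g^j_{i_j}$ fixes $\sigma$ for all $j\ge J$.

It follows that, for each $i$, the elements $g^j_i$ with $j\geq J$ lie in one right coset of the stabilizer of $\sigma$. Since $i=i_j$ for some $j\ge J$, this coset is the stabilizer itself. Hence $G$ fixes $\sigma$. □

For two lags, we put $L=\tau_1+\tau_2$ and
$$\rho(t)=t+\tau_1\ \text{ if }t<\tau_2,\qquad\rho(t)=t-\tau_2\ \text{ if }t\ge\tau_2 .$$
On $[0,L)$, the map $\rho$ is the rotation by $\tau_1$ modulo $L$. If $\tau_1/\tau_2$ is irrational, then all its nonzero powers are ergodic.

*Example 3.1* Let $\tau_1/\tau_2\notin\mathbb Q$ and $T=L$. Consider the involutions $g_1(w)=1-w$ and $g_2(w)=2(1-w)/(2-w)$ of $[0,1]$. Two players choose scalar $u,v$ with values in $[0,1]$, with costs $\theta_2=\|v-u\|^2$ and
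$$\theta_1=\tfrac12\|u\|^2-\int_{\tau_1}^Tu(t-\tau_1)g_1(v(t))\,dt-\int_{\tau_2}^Tu(t)g_2(v(t-\tau_2))\,dt .$$
At an equilibrium, $v=u$ and $u$ satisfies (4). In the coordinate $\zeta=\log_2(w/(1-w))$, the involutions are $-\zeta$ and $1-\zeta$. Their orbits are $\{\pm\infty\}$ and the level sets of $\operatorname{dist}(\zeta,\mathbb Z)$. By ergodicity, $u$ takes its values in a single countable orbit. Since $g_1$ and $g_2$ have no common fixed point, Lemma 3.2 shows that there is no equilibrium. This argument gives no stability under perturbation.

### 3.2 Reformulation of Functional Equations as Games

Let $P$ denote the coordinatewise projection onto $[0,1]$. A *circuit* is a finite composition of maps $w\mapsto P(Bw+b)$ with rational coefficients. By Cybenko's theorem [15], every continuous map between unit cubes is a uniform limit of circuits. The encoding of gates by best replies used below is a standard device; see [16].

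Let $\Psi$ be a continuous map between unit cubes, and let $\gamma$ be a step function with values in a unit cube. Consider the equation
$$z(t)=\Psi\big(\gamma(t),(z(t+e))_{e\in\mathcal E}\big)\quad\text{a.e. in }[0,T].\tag{5}$$
An *$\eta$-solution* is a measurable cube-valued $z$ for which the two sides differ by at most $\eta$ a.e.

**Proposition 3.1** *Let $\Psi$ be a circuit. There is an LQ game with the following properties.*

(i) *Its matrices are rational, and the entries of $\beta$ are the entries of $\gamma$ and rational constants. These matrices and constants depend only on $\Psi$.*

(ii) *Its equilibria correspond to the solutions of (5), with $z$ a block of coordinates of $u$.*

(iii) *For every $\eta>0$ there is $\delta>0$, depending only on $\Psi$ and $\eta$, such that every equilibrium of a $\delta$-perturbation yields an $\eta$-solution of (5).*

*Proof* Let $u$ consist of $z$, a copy of $\gamma$, and the intermediate values of the circuit. Then (5) becomes
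$$u=P(\mathcal Au+\beta),\tag{6}$$
with $\mathcal A$ and $\beta$ as in (i). The best replies in the corresponding LQ game are $u=P(\mathcal Av+\beta)$ and $v=u$. This proves (ii).

Let $(u,v)$ be an equilibrium of a $\delta$-perturbation, and put $\hat u=P(\mathcal Av+\beta)$. Replace the coordinate $u_j$ by $\hat u_j$ on the set $E=\{|u_j-\hat u_j|>2\delta\}$. This lowers $\theta_1$ by at least $\frac12\int_E|u_j-\hat u_j|^2$, and it raises $R_1$ by at most $\delta\int_E|u_j-\hat u_j|$. Hence $E$ is null. Similarly, $|v-u|\le2\delta$ a.e.

Thus $u$ solves (6) up to a uniform error $O(\delta)$. Since each layer of the circuit is Lipschitz, (iii) follows. □

*Remark 3.1* Equation (6) is the EVI on the box for the affine operator $u\mapsto u-\mathcal Au-\beta$. So the nonexistence and undecidability results below apply to affine EVIs with lags as well.

### 3.3 A Stable Obstruction

From now on, $G$ is the alternating group on five letters, and $g_1,g_2$ are two generators of $G$. We use the theorem of Floyd and Richardson [10]: *$G$ acts simplicially, without a common fixed point, on a finite complex $X$ homeomorphic to a closed ball.*

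Let $N$ be the number of vertices of $X$. We realize $X$ in the standard simplex of $\mathbb R^N$, so that $G$ permutes the coordinates. Let $\Sigma$ be the set of faces of $X$, viewed as nonempty sets of vertices. No face is fixed by $G$, because its barycenter would be a fixed point. Since $G$ has no subgroup of index two, no two-element subset of $\Sigma$ is invariant either.

By Tietze's theorem there is a retraction $r:[0,1]^N\to X$. Define
$$\sigma(z)=\Big\{j:r(z)_j>\tfrac1{2N}\Big\}\in\Sigma,\qquad H(z)_j=\frac{(r(z)_j-\frac1{2N})^+}{\sum_l(r(z)_l-\frac1{2N})^+}.$$
The map $H:[0,1]^N\to X$ is continuous, and $H(z)$ has support $\sigma(z)$. Fix $\eta_0>0$ such that $|z-z'|\le\eta_0$ implies $|r(z)-r(z')|\le1/(4N)$.

**Lemma 3.3** *Let $\varphi$ preserve a finite measure on a space $\Omega$. Let $g:\Omega\to G$ and $z:\Omega\to[0,1]^N$ be measurable, with*
$$|z(\varphi\omega)-g(\omega)H(z(\omega))|\le\eta_0\quad\text{a.e.}$$
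*Then $c=\sigma\circ z$ satisfies $c(\varphi\omega)=g(\omega)c(\omega)$ a.e. Moreover, $r(z(\varphi\omega))_j\le1/(4N)$ for $j\notin c(\varphi\omega)$, a.e.*

*Proof* The point $g(\omega)H(z(\omega))$ belongs to $X$, so it is fixed by $r$. Therefore $r(z(\varphi\omega))_j\le1/(4N)$ for $j\notin g(\omega)c(\omega)$. In particular, $c(\varphi\omega)\subset g(\omega)c(\omega)$. The cardinalities of these two sets have the same integral, so the sets are equal a.e. □

For more than two lags we need a substitute for $\rho$. We obtain it by walking around the components of the graph.

Let $b$ be reduced and $L=T^*(b)$. Put $g_i=1$ for $2<i\le m$, and set $b_{-i}=-b_i$ and $g_{-i}=g_i^{-1}$. Give the set of directions $\mathcal D=\{\pm1,\dots,\pm m\}$ a cyclic order, with successor map $d\mapsto d^+$. On $\Omega=[0,L)\times\mathcal D$, define
$$\begin{aligned}\varphi(t,d)&=(t+b_d,(-d)^+),&g(t,d)&=g_d,&&\text{if }t+b_d\in[0,L),\\ \varphi(t,d)&=(t,d^+),&g(t,d)&=1,&&\text{otherwise.}\end{aligned}$$
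The map $\varphi$ is a measure-preserving involution followed by $(t,d)\mapsto(t,d^+)$. So it is a measure-preserving bijection.

**Lemma 3.4** *No measurable $c:\Omega\to\Sigma$ satisfies $c\circ\varphi=g\,c$ a.e.*

*Proof* Any cycle of $\mathcal G(b,L)$ lies in some $\mathcal G(b,L')$ with $L'<L$. By Lemma 3.1, $\mathcal G(b,L)$ is therefore a forest. Call a direction at $t$ *infinite* if the corresponding edge exists and the branch behind it is infinite. Call $t$ a *fork* if it has at least three infinite directions.

*Step 1: the forks form a null set.* This is the counting argument of Burton and Keane [17]. Let $F$ be a component of $\mathcal G(b,L')$, with $L'<L$, and let $\partial F$ be the set of edges from $F$ to $[L',L)$. Since $F$ is finite, each fork in $F$ has degree at least three in the smallest subtree containing $\partial F$. This subtree has at most $2\,\#\partial F$ leaves, so $F$ contains at most $2\,\#\partial F$ forks. By (3), the forks in $[0,L')$ have measure at most $2m(L-L')$. Now let $L'\to L$.

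*Step 2: each component carries at most two values.* Suppose that $c$ exists. After discarding a null union of components, we may assume that there are no forks and that the identity holds everywhere.

Fix a component. As it is a tree, there are elements $w_t\in G$ with $w_{t+b_d}=g_dw_t$ along its edges. The function $\tilde c(t,d)=w_t^{-1}c(t,d)$ is $\varphi$-invariant. Put $S(t)=\{\tilde c(t,d):d\in\mathcal D\}$.

If $d$ is not infinite at $t$, then the $\varphi$-orbit of $(t,d)$ reaches $(t,d^+)$, by induction on the size of the branch. So the cyclic sequence $\tilde c(t,\cdot)$ can change only at infinite directions. Therefore $\#S(t)\le2$, and $S(t)=\{\tilde c(t,d),\tilde c(t,d^+)\}$ whenever $d$ is infinite at $t$.

For an edge from $t$ to $s=t+b_d$, invariance gives
$$\tilde c(t,d)=\tilde c(s,(-d)^+),\qquad\tilde c(t,d^+)=\tilde c(s,-d).$$
If the component is finite, all the $S(t)$ are thus the same singleton. If it is infinite, then $S(t)\subset S(s)$ whenever the direction from $t$ to its neighbor $s$ is infinite.

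In the second case, take two vertices $t,t'$. Follow the path from $t$ to $t'$ as long as the direction is infinite, and let $s$ be the vertex reached. On the rest of the path, the directions pointing back to $s$ are infinite. Hence $S(t)\cup S(t')\subset S(s)$. The family of the sets $S(t)$ is therefore directed, and its union $S$ has at most two elements.

*Step 3.* Put $\hat c(t)=w_tS$. This is the set of all values $c(s,d)$ transported to $t$ along paths of the graph. So it does not depend on the choice of the $w_t$, and it is measurable in $t$. It satisfies (4) for the action of $G$ on the subsets of $\Sigma$ with one or two elements. By Lemma 3.2 one such subset is invariant, which is impossible. □

## 4 Existence and Nonexistence of Time-Dependent Equilibrium

### 4.1 Existence Below the Critical Horizon

The proof uses the normal operator [18], as does [3], but applies it to the outer functions $\Phi_\nu$.

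**Theorem 4.1** *Assume (A1)–(A3) and $T<T^*(\tau)$. Then the GNEP (1)–(2) has an equilibrium.*

*Proof* By Lemma 3.1, formula (3) applies to $\mathcal G(\tau,T)$. For $s\in D_l$, group the values $x(s+\gamma)$, $\gamma\in F_l$, into a vector
$$\xi(s)\in\hat C(s)=\prod_{\gamma\in F_l}C(s+\gamma).$$
A lagged time $s+\gamma-\tau_i$ is either negative or in the same component as $s$. Hence, with $D=\bigcup_lD_l$,
$$I_\nu(x)=\int_D\hat f_\nu(s,\xi(s))\,ds,$$
where $\hat f_\nu$ is a Carathéodory map whose components are convex in $\xi^\nu$. The set $K$ corresponds to the measurable selections of $\hat C$.

Let $\Delta_\nu$ be the unit simplex of $\mathbb R^{m_\nu}$. For $\lambda\in\Delta=\prod_\nu\Delta_\nu$, let $E(s,\lambda)$ be the set of $\xi\in\hat C(s)$ such that
$$\sum_\nu\big\langle\lambda_\nu,\hat f_\nu(s,\xi)-\hat f_\nu(s,\zeta^\nu,\xi^{-\nu})\big\rangle\le0\qquad\forall\zeta\in\hat C(s).\tag{7}$$
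The left side is continuous, concave in $\zeta$, and zero at $\zeta=\xi$. By Ky Fan's inequality, $E(s,\lambda)$ is nonempty. It is compact, has closed graph in $\lambda$, and is measurable in $s$ [19, Ch. 8].

Put $\hat f=(\hat f_\nu)_\nu$ and $Q(\lambda)=\int_D\hat f(s,E(s,\lambda))\,ds$. The integrand is integrably bounded. By Aumann's theorems [20], $Q$ has nonempty convex values and closed graph. By Filippov's selection theorem, each element of $Q(\lambda)$ equals $(I_\nu(x))_\nu$ for some $x\in K$ whose vector $\xi(s)$ satisfies (7) a.e.

For $z\in Z_\nu$, let $W_\nu(z)=\{w\in U_\nu:\Phi_\nu(w)<\Phi_\nu(z)\}$ and
$$\Lambda_\nu(z)=\{\lambda_\nu\in\Delta_\nu:\langle\lambda_\nu,w-z\rangle\le0\ \ \forall w\in W_\nu(z)\}.$$
By (A3), the set $W_\nu(z)-\mathbb R_+^{m_\nu}$ is open and convex, and it does not contain $z$. Separation shows that $\Lambda_\nu(z)$ is nonempty. It is convex, and $\Lambda_\nu$ has closed graph because $\Phi_\nu$ is continuous.

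Kakutani's theorem on $\prod_\nu Z_\nu\times\Delta$ now gives $z\in Q(\lambda)$ with $\lambda_\nu\in\Lambda_\nu(z_\nu)$ for all $\nu$. Let $\bar x\in K$ realize $z$ as above, and let $(x^\nu,\bar x^{-\nu})\in K$. Integrating (7) with this profile in the role of $\zeta$ gives
$$\langle\lambda_\nu,I_\nu(x^\nu,\bar x^{-\nu})-z_\nu\rangle\ge0 .$$
Since $W_\nu(z_\nu)$ is open and $\lambda_\nu\neq0$, we have $\langle\lambda_\nu,w-z_\nu\rangle<0$ on $W_\nu(z_\nu)$. Thus $I_\nu(x^\nu,\bar x^{-\nu})\notin W_\nu(z_\nu)$, that is, $\theta_\nu(x^\nu,\bar x^{-\nu})\ge\theta_\nu(\bar x)$. □

### 4.2 Stable Nonexistence

For two lags, a single game with constant coefficients covers all cases. Part (ii) below shows that the phenomenon is also visible for commensurable lags, as forced oscillation.

**Theorem 4.2** *There are $\delta>0$ and an LQ game with two lags, whose coefficients are rational constants independent of $\tau_1,\tau_2,T$, such that the following holds whenever $T\ge L=\tau_1+\tau_2$.*

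(i) *If $\tau_1/\tau_2\notin\mathbb Q$, then no $\delta$-perturbation of the game has an equilibrium.*

(ii) *If $\tau_1\mathbb Z+\tau_2\mathbb Z=h\mathbb Z$ with $h>0$, then equilibria exist, and each of them satisfies*
$$\int_0^{T-h}|u(t+h)-u(t)|\,dt\ge\eta_0L/2.$$

*Proof* Let $\Theta$ be a circuit within $\eta_0/3$ of the map
$$(o,z',z'')\mapsto o\,g_2H(z')+(1-o)\,g_1^{-1}H(z'').$$
Apply Proposition 3.1, with $\eta=\eta_0/3$, to the system
$$o(t)=1,\qquad z(t)=\Theta\big(o(t-\tau_2),z(t-\tau_2),z(t+\tau_1)\big).\tag{8}$$
For an $\eta$-solution, $o(t-\tau_2)$ is zero when $t<\tau_2$, and is within $\eta$ of one otherwise. So, a.e. on $[0,L)$, the value $z(t)$ is within $\eta_0$ of $g_1^{-1}H(z(\rho t))$ if $t<\tau_2$, and of $g_2H(z(\rho t))$ if $t\ge\tau_2$.

Lemma 3.3, with $\varphi=\rho^{-1}$, shows that $c=\sigma\circ z$ satisfies (4) for $b=(\tau_1,\tau_2)$. In case (i), this contradicts Lemma 3.2.

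In case (ii), existence follows from Theorem 4.1. Run the algorithm until $b^j=(h,h)$. Up to this stage $L_j=b_1^j+b_2^j$, so $a_j\le L_{j+1}$ and the proof of (∗) applies. At the last stage,
$$c(t+h)=g_1^jc(t)=g_2^jc(t)\quad\text{a.e. on }[0,h).$$
Since $G$ fixes no face, $c(t+h)\ne c(t)$ there. By (∗), the same holds on the first halves of a family of intervals of length $2h$ that covers $[0,L)$. These halves fill a set of measure at least $L/2$.

On this set, the last assertion of Lemma 3.3 gives $|r(z(t+h))-r(z(t))|>1/(4N)$. Hence $|z(t+h)-z(t)|>\eta_0$, and the estimate follows. □

**Theorem 4.3** *Let $\tau$ be any finite tuple of lags, and let $T^*(\tau)\le T<\infty$. There are an LQ game with these lags and $\delta>0$ such that no $\delta$-perturbation of the game has an equilibrium.*

*Proof* Run the algorithm on $\tau$, and put $T_j=T^*(\tau)-a_0-\dots-a_{j-1}$. Choose a stage $j_0$ from which on no entry is deleted and every pivot is an entry that is selected infinitely often. Let $b$ be the tuple of those entries at stage $j_0$. It is reduced, and $L=T^*(b)=T_{j_0}$.

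We claim that every entry $a$ at stage $j$ is the sum of a fixed finite sequence of steps $\pm\tau_i$ with the following property: the resulting path from $t$ to $t+a$ stays in $[0,T)$ whenever $t,t+a\in[0,T_j)$. This is clear for $j=0$. If $t$ and $t+a-a_j$ belong to $[0,T_{j+1})$, then $t+a<T_j$. We can therefore go from $t$ to $t+a$ and then follow the path of the pivot backwards. This proves the claim.

For $d\in\mathcal D$, write accordingly $b_d=e_{d,1}+\dots+e_{d,r_d}$, reversing the path when $d<0$. Let $\gamma_d$ be the indicator function of $\{t\in[0,L):t+b_d\in[0,L)\}$. Consider the following system, with unknowns valued in $[0,1]^N$ and with the convention $y_{d,r_d+1}=z_{-d}$:
$$\begin{aligned}y_{d,l}(t)&=y_{d,l+1}(t+e_{d,l}),\qquad1\le l\le r_d,\\ z_{d^+}(t)&=\gamma_d(t)\,g_{-d}H(y_{d,1}(t))+(1-\gamma_d(t))\,H(z_d(t)).\end{aligned}$$
It has the form (5), with $\Psi$ continuous.

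For an $\eta$-solution, $|y_{d,1}(t)-z_{-d}(t+b_d)|\le r_d\eta$ a.e. where $\gamma_d(t)=1$. The preimage of $(t,d^+)$ under $\varphi$ is $(t+b_d,-d)$ if $\gamma_d(t)=1$, and is $(t,d)$ otherwise. Since $H$ is uniformly continuous, the function $z(t,d)=z_d(t)$ satisfies the hypothesis of Lemma 3.3 on $\Omega$ when $\eta$ is small. This contradicts Lemma 3.4.

So the system has no $\eta$-solution for some $\eta>0$. Replace $\Psi$ by a circuit within $\eta/2$ of it, and apply Proposition 3.1 with $\eta/2$. □

Combining Theorems 4.1 and 4.3, we obtain the following characterization.

**Corollary 4.1** *For given lags $\tau$ and horizon $T$, the following are equivalent:*

(i) $T<T^*(\tau)$;

(ii) *every GNEP (1)–(2) satisfying (A1)–(A3) has an equilibrium;*

(iii) *every LQ game has an equilibrium;*

(iv) *for every $\delta>0$, every LQ game has a $\delta$-perturbation with an equilibrium.*

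### 4.3 Absence of a Borel or Algorithmic Existence Criterion

In this subsection $\tau_1/\tau_2\notin\mathbb Q$ and $T\ge L=\tau_1+\tau_2$. We first show that the existence of an equilibrium can express arbitrary polyhedral constraints along the orbits of $\rho$, convex or not.

**Proposition 4.1** *Let $\mathcal R\subset[0,1]^q\times[0,1]^q$ be a finite union of rational polytopes. There is a family of LQ games indexed by $\mu\in[0,1]$, in which one entry of $\beta$ equals $\mu$ and all other coefficients are fixed rational constants, with the following property. The game with parameter $\mu$ has an equilibrium if and only if some measurable $y:[0,L)\to[0,1]^q$ satisfies*
$$y_1(t)=\mu,\qquad(y(\rho t),y(t))\in\mathcal R\quad\text{a.e.}\tag{9}$$

*Proof* There is a scalar circuit $\Gamma$ whose zero set in the cube is $\mathcal R$. Indeed, for a polytope $\{w:\langle\alpha_l,w\rangle\le\alpha'_l\ \forall l\}$ one can take $P(\sum_lP(\langle\alpha_l,w\rangle-\alpha'_l))$. Unions are obtained from the identity $\min(a,a')=P(a-P(a-a'))$ on $[0,1]^2$.

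Let $\mathbf 1$ be the vector of ones. If $o=1$ on $[0,T]$ and $w$ is cube-valued, then
$$\bar w(t):=P\big(w(t-\tau_2)+P(w(t+\tau_1)-o(t-\tau_2)\mathbf 1)\big)=w(\rho t).$$
Apply Proposition 3.1 to the system
$$\begin{gathered}o(t)=1,\qquad y_1(t)=\mu,\qquad y_i(t)=y_i(t)\quad(i\ge2),\\ s(t)=P\big(\bar s(t)-\Gamma(\bar y(t),y(t))\big),\\ z(t)=P\big(\Theta(o(t-\tau_2),z(t-\tau_2),z(t+\tau_1))-s(t)\mathbf 1\big).\end{gathered}$$
The trivial equations leave $y_2,\dots,y_q$ free.

If $y$ satisfies (9), extend it to $[0,T]$ with period $L$. Together with $o=s=1$ and $z=0$, it solves the system.

Conversely, any solution satisfies $s\le s\circ\rho$ on $[0,L)$. Both sides have the same integral, so $s$ is invariant, and hence constant on $[0,L)$. If the constant is zero, then (8) holds on $[0,L)$, which was excluded in the proof of Theorem 4.2. So the constant is positive. This forces $\Gamma(\bar y,y)=0$ a.e. on $[0,L)$, which is (9). □

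Identify $\{0,1\}^{\mathbb N}$ with the ternary Cantor set, the binary digit $1$ corresponding to the ternary digit $2$. We use the following standard facts [21]. There is an effectively analytic subset $A$ of the Cantor set such that:

- $A$ is not Borel;
- $\{e\in\mathbb N:2\cdot3^{-e-1}\in A\}$ is $\Sigma^1_1$-complete;
- $\mu\in A$ if and only if a certain tree $\mathcal T_\mu$ of finite sequences of natural numbers has an infinite branch, where one algorithm, given access to the digits of $\mu$, decides membership in $\mathcal T_\mu$.

One can take for $A$ the set of sequences $0^e1\zeta$ such that $\zeta$ belongs to the $e$-th effectively analytic set. The third property is Kleene's normal form. Recall that a $\Sigma^1_1$-hard set is not decidable, nor even definable in first-order arithmetic.

**Theorem 4.4** *Let $\tau_1/\tau_2\notin\mathbb Q$ and $T\ge\tau_1+\tau_2$. There is a family of LQ games as in Proposition 4.1 such that the set*
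$$\Xi=\{\mu\in[0,1]:\text{the game with parameter }\mu\text{ has an equilibrium}\}$$
*meets the Cantor set exactly in $A$. In particular, $\Xi$ is not Borel and $\Xi\cap\mathbb Q$ is $\Sigma^1_1$-hard.*

*Proof* *Step 1: the relation $\mathcal R$.* We take for $\mathcal R$ the transition relation of a nondeterministic program. A configuration $y$ consists of three registers $\mu,\omega,c$, a rational label for the current line, and finitely many work registers, all in $[0,1]$.

A counter with value $l$ is stored as $2^{-l}$. It is incremented by halving, decremented by doubling, and tested by the conditions "$=1$" and "$\le1/2$". The digits of $\mu$ or $\omega$ are read from a copy $w$, by the transitions $w\mapsto3w$ if $w\le1/3$ and $w\mapsto3w-2$ if $w\ge2/3$. Each such instruction is a rational polytope of pairs of configurations. Counter machines can execute any algorithm [22]; similar piecewise linear encodings appear in [23].

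In the *initial state*, the line is START and the work registers have prescribed values. From this state, the program may either wait for one step or begin the following routine.

1. Guess $j\ge1$, and read from $\omega$ an initial word $0^{l_1}1\cdots0^{l_j}1$.
2. Check that $(l_1,\dots,l_j)\in\mathcal T_\mu$.
3. Guess $d\in4^{-j}\mathbb Z\cap[0,1]$, by repeated addition of $4^{-j}$, and store it in a work register.
4. Go to the line EMIT.

A failed reading or check has no successor. Every transition from EMIT leads to the initial state.

All transitions preserve $\mu$ and $\omega$. They add $1/3$ to $c$ modulo $1$, except that the transition from EMIT adds $1/3+d$. These are again finite unions of rational polyhedral conditions. By Proposition 4.1, it suffices to prove, for $\mu$ in the Cantor set, that (9) is solvable if and only if $\mathcal T_\mu$ has an infinite branch.

*Step 2: a solution yields a branch.* Let $y$ satisfy (9). By ergodicity, $\omega$ is a.e. constant. Suppose that $\mathcal T_\mu$ has no infinite branch. The digits that can be read are determined by $\omega$, so the routine can be completed only for $j\le j_0$, for some $j_0$.

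By Poincaré recurrence, almost every occurrence of EMIT is preceded by another one along the orbit of $\rho$. It therefore ends a computation that began in the initial state, and so $d\in4^{-j_0}\mathbb Z$. Since $4^{j_0}\equiv1\pmod3$, the function $F=\exp(2\pi\mathrm i\,4^{j_0}c)$ satisfies
$$F=e^{2\pi\mathrm i/3}\,F\circ\rho .$$
Then $F$ is invariant under the ergodic map $\rho^3$, and hence is a nonzero constant. This contradicts the last identity.

*Step 3: a branch yields a solution.* Let $\omega$ encode an infinite branch. For each $j$, choose $w_j\ge1$ so large that, for every $d\in4^{-j}\mathbb Z\cap[0,1]$, the program can emit $d$ and return to the initial state within $w_j$ steps. By waiting first, it can do so in exactly $w_j$ steps.

Choose intervals $J_j\subset[0,L)$ so short that the sets $\rho^iJ_j$, $0\le i<w_j$, are disjoint for each $j$, and
$$\sum_{l>j}(w_l+w_j)|J_l|<|J_j| .$$
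Let $E_j$ be $J_j$ with the sets $\rho^iJ_l$ removed, for $l>j$ and $-w_j<i<w_l$. Then $|E_j|>0$, and the sets $\rho^iE_j$, with $j\ge1$ and $0\le i<w_j$, are pairwise disjoint.

Put $n_j(t)=\min\{i\ge0:\rho^it\in E_j\}$, which is finite a.e. Let $k_j\in\{0,1,2\}$ be the residue of $n_{j+1}-n_j$ modulo $3$, and define
$$c=\tfrac13\Big(n_1+\sum_{j\ge1}4^{-j}k_j\Big).$$
Write $\nabla f=f-f\circ\rho$. Then $\nabla n_j=1-h_j$, where $h_j$ is integer-valued and vanishes outside $E_j$. Also, $\nabla k_j$ vanishes outside $E_j\cup E_{j+1}$, and $\nabla k_j\equiv h_j-h_{j+1}\pmod3$. Hence $3\nabla c-1$ vanishes outside $\bigcup_jE_j$, and
$$3\nabla c-1=\begin{cases}4^{-1}(-4h_1+\nabla k_1)&\text{on }E_1,\\4^{-j}(4\nabla k_{j-1}+\nabla k_j)&\text{on }E_j,\ j\ge2.\end{cases}$$
Both expressions in parentheses are multiples of $3$. Thus $d=\nabla c-1/3$ belongs to $4^{-j}\mathbb Z$ on $E_j$ and is zero elsewhere.

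For $t\in E_j$, place on the points $\rho^{w_j}t,\dots,\rho t,t$ a run of $w_j$ steps that starts in the initial state and emits $d(t)$ modulo $1$ in its last transition. Fix one such run for each $j$ and each value of $d$. Place the initial state at all remaining points.

Since the sets $\rho^iE_j$ are disjoint, two runs can meet only at their endpoints, where both are in the initial state. Together with $\mu$, $\omega$ and $c$ modulo $1$, this defines a measurable solution of (9). □

## 5 Conclusions

For time-dependent GNEPs with constant lags satisfying (A1)–(A3), existence is guaranteed exactly when $T<T^*(\tau)$. From that horizon on, nonexistence occurs for strongly convex linear-quadratic games and survives small Lipschitz perturbations. For two incommensurable lags, no Borel condition and no algorithm then separates the solvable games from the others. Sufficient conditions, such as monotonicity, remain useful in that range, but a Borel one cannot also be necessary.

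The games of Theorems 4.2–4.4 use a large number of coordinates, and we do not claim that they are instances of the market of Sect. 2.2. Example 3.1 is scalar, but we have not shown it to be stable. The least dimension in which stable nonexistence occurs is left open, as is the case of lags that vary with time.

## References

1. Rosen, J.B.: Existence and uniqueness of equilibrium points for concave $n$-person games. Econometrica **33**, 520–534 (1965)
2. Barbagallo, A., Cojocaru, M.-G.: Dynamic equilibrium formulation of the oligopolistic market problem. Math. Comput. Model. **49**, 966–976 (2009)
3. Aussel, D., Gupta, R., Mehra, A.: Evolutionary variational inequality formulation of the generalized Nash equilibrium problem. J. Optim. Theory Appl. **169**, 74–90 (2016)
4. Bongarti, M., Hintermüller, M.: State constrained convex Nash equilibrium problems coupled with linear hyperbolic PDEs. arXiv:2607.13299 (2026)
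5. Simon, R.S.: Games of incomplete information, ergodic theory, and the measurability of equilibria. Isr. J. Math. **138**, 73–92 (2003)
6. Hellman, Z., Levy, Y.J.: Bayesian games with a continuum of states. Theor. Econ. **12**, 1089–1120 (2017)
7. Ochs, G., Oseledets, V.I.: Topological fixed point theorems do not hold for random dynamical systems. J. Dyn. Differ. Equ. **11**, 583–593 (1999)
8. Hellman, Z.: A game with no Bayesian approximate equilibria. J. Econ. Theory **153**, 138–151 (2014)
9. Simon, R.S., Tomkowicz, G.: A Bayesian game without $\epsilon$-equilibria. Isr. J. Math. **227**, 215–231 (2018)
10. Floyd, E.E., Richardson, R.W.: An action of a finite group on an $n$-cell without stationary points. Bull. Am. Math. Soc. **65**, 73–76 (1959)
11. Meester, R.W.J., Nowicki, T.: Infinite clusters and critical values in two-dimensional circle percolation. Isr. J. Math. **68**, 63–81 (1989)
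12. Berthé, V., Jamet, D., Jolivet, T., Provençal, X.: Critical connectedness of thin arithmetical discrete planes. arXiv:1312.7820 (2013)
13. Tijdeman, R., Zamboni, L.: Fine and Wilf words for any periods. Indag. Math. **14**, 135–147 (2003)
14. Foreman, M., Rudolph, D.J., Weiss, B.: The conjugacy problem in ergodic theory. Ann. Math. **173**, 1529–1586 (2011)
15. Cybenko, G.: Approximation by superpositions of a sigmoidal function. Math. Control Signals Syst. **2**, 303–314 (1989)
16. Daskalakis, C., Goldberg, P.W., Papadimitriou, C.H.: The complexity of computing a Nash equilibrium. SIAM J. Comput. **39**, 195–259 (2009)
17. Burton, R.M., Keane, M.: Density and uniqueness in percolation. Commun. Math. Phys. **121**, 501–505 (1989)
18. Aussel, D., Hadjisavvas, N.: Adjusted sublevel sets, normal operator and quasiconvex programming. SIAM J. Optim. **16**, 358–367 (2005)
19. Aubin, J.-P., Frankowska, H.: Set-Valued Analysis. Birkhäuser, Boston (1990)
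20. Aumann, R.J.: Integrals of set-valued functions. J. Math. Anal. Appl. **12**, 1–12 (1965)
21. Moschovakis, Y.N.: Descriptive Set Theory, 2nd edn. American Mathematical Society, Providence (2009)
22. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs (1967)
23. Siegelmann, H.T., Sontag, E.D.: On the computational power of neural nets. J. Comput. Syst. Sci. **50**, 132–150 (1995)
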